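# TOPOLOGICAL ROBUSTNESS OF FUZZY SUPPORT VECTOR MACHINES: AN ELEMENTARY PROOF WITH THE OPTIMAL CONSTANT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Chaudhary [4] states three theorems on the multi-valued projected gradient operator of a Fuzzy Support Vector Machine (FSVM). The operator is a contraction with a fixed point, its fixed point inclusion is Ulam-Hyers stable, and its fixed point set is a Lipschitz function of the memberships. We give short proofs that use only the basic properties of Euclidean projection and the attainment of minima on compact sets. The first two theorems are obtained at full strength. The third needs a correction: for $N$ training points, its printed constant $(6+4c_0)\sqrt N$, where $c_0$ is the contraction rate, fails for every $N\ge 38$. We prove the theorem for all $N$ with the optimal constant $\sqrt{N(N-1)}$, and deduce the printed inequality for all $N\le 37$. The key step is an exchange between two coordinates, which replaces the appeal to polyhedral sensitivity theory.

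Keywords. Fuzzy Support Vector Machines, Multi-valued Contractions, Ulam-Hyers Stability, Data Dependence, Metric Projection.

## 1. Introduction

In the FSVM of Lin and Wang [11], each training point carries a membership $s_i$ that limits the size of its dual variable. Memberships are chosen heuristically and the dual is solved approximately, so one wants to know how far either error can move the answer.

Chaudhary [4] models an inexact projected gradient step by a multi-valued operator $T_s$. Theorems 3.6 and 3.9 of that paper give contraction with a rate $c_0<1$, existence of fixed points, and Ulam-Hyers stability. The development culminates in Theorem 3.11. It asserts that if $\|s-\tilde s\|_\infty\le\epsilon$ and both operators contract with constant $c$, then

$$H\big(\mathrm{Fix}(T_s),\mathrm{Fix}(T_{\tilde s})\big)\le\frac{(6+4c_0)\sqrt N\,C}{1-c}\,\epsilon. \tag{1.1}$$

Here $H$ is the Hausdorff metric and $C$ is the regularisation parameter. The argument for (1.1) extends both operators to a larger polytope. It then invokes Hoffman's error bound [7], Robinson's theory of polyhedral multifunctions [13], and a data dependence theorem [14].

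Inequality (1.1) cannot be proved for all $N$, because it is false. Section 4 gives a counterexample for each $N\ge38$. We prove instead that

$$H\big(\mathrm{Fix}(T_s),\mathrm{Fix}(T_{\tilde s})\big)\le\frac{\sqrt{N(N-1)}\,C}{1-c_0}\,\epsilon, \tag{1.2}$$

and we recover (1.1), for every admissible $c$, when $N\le37$. The three theorems follow from two short lemmas. Neither the results just cited nor Nadler's fixed point theorem [12] is used.

Several ingredients have a history. Lemma 3.2 is a known quantitative form of Nadler's theorem. Its proof is the compact case of the variational method of Ekeland [5], which is applied to set-valued contractions in [1, 2]. Passing from nearby operators to nearby fixed point sets is the argument of Lim [10]. Translating a point and projecting it back is a device taken from [4].

The closest precedent for Lemma 3.3 is Yen's theorem [15] that projection onto a polyhedron is Lipschitz in the right-hand sides of the constraints. For weighted SVMs, piecewise linear solution paths are computed in [8]. Exchange arguments are classical in the sensitivity analysis of network flows, as in Granot and Veinott [6], and the last computation in Lemma 3.3 adapts the identity behind the Bhatia-Davis variance bound [3]. To our knowledge, the sharp estimate of Lemma 3.3, the bound (1.2), and the counterexample to (1.1) are new.

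Notation is collected in Section 2 and the proofs in Section 3. Section 4 treats the extremal example, and Section 5 concludes.

## 2. Mathematical Preliminaries

We work in $\mathbb R^N$ with the Euclidean norm $\|\cdot\|$, the standard basis $e_1,\dots,e_N$, and the all-ones vector $\mathbf 1$.

2.1. **The fuzzy SVM dual.** Fix data $x_i\in\mathbb R^n$, labels $y_i\in\{-1,1\}$, and constants $C>0$ and $\sigma\in(0,1]$. For memberships $s\in[\sigma,1]^N$, the dual problem minimises $f(\alpha)=\frac12\alpha^TQ\alpha-\mathbf 1^T\alpha$, where $Q_{ij}=y_iy_jx_i^Tx_j$, over

$$X_s=\{\alpha\in\mathbb R^N:\ y^T\alpha=0,\quad 0\le\alpha_i\le Cs_i\ \text{ for all } i\}.$$

This set is compact and convex, and it contains $0$. As in [4, Theorem 3.6], $Q$ is assumed positive definite.

2.2. **Euclidean projection.** Let $P_s(z)$ be the point of $X_s$ nearest to $z$. It is the unique $p\in X_s$ with

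$$\langle z-p,\ a-p\rangle\le0\qquad\text{for all }a\in X_s. \tag{2.1}$$

Adding two instances of (2.1) gives $\|P_s(z)-P_s(z')\|^2\le\langle z-z',P_s(z)-P_s(z')\rangle$, so $P_s$ is non-expansive.

2.3. **Multi-valued contractions and stability.** For non-empty compact sets $A,B$, put

$$D(a,B)=\min_{b\in B}\|a-b\|,\qquad H(A,B)=\max\Big\{\max_{a\in A}D(a,B),\ \max_{b\in B}D(b,A)\Big\}.$$

Let $X\subset\mathbb R^N$ be non-empty and compact, and let $\mathrm{CL}(X)$ be the family of its non-empty closed subsets. For $T:X\to\mathrm{CL}(X)$, write $\mathrm{Fix}(T)=\{\alpha:\alpha\in T(\alpha)\}$.

**Definition 2.1** (Nadler Contraction). For $c\in[0,1)$, the map $T$ is a *$c$-contraction* if $H(T(\alpha),T(\beta))\le c\|\alpha-\beta\|$ for all $\alpha,\beta\in X$.

The Kikkawa-Suzuki condition [9], in the form used in [4], asks only that

$$H(T(\alpha),T(\beta))\le c\max\{\|\alpha-\beta\|,\ D(\alpha,T(\alpha)),\ D(\beta,T(\beta))\}$$

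for pairs passing a threshold test. A $c$-contraction satisfies this inequality for all pairs.

**Definition 2.2** (Generalized Ulam-Hyers Stability). The inclusion $\alpha\in T(\alpha)$ is *generalized Ulam-Hyers stable* if there is a continuous, strictly increasing $\Psi$ with $\Psi(0)=0$ such that every $\alpha\in X$ with $D(\alpha,T(\alpha))\le\epsilon$ lies within $\Psi(\epsilon)$ of a fixed point.

## 3. Core Theoretical Results

3.1. **The selection operator.** Fix a step size $\tau\in(0,2/\lambda_{\max}(Q))$ and a tolerance $\epsilon_{\rm tol}\ge0$. The gradient step $G(\alpha)=(I-\tau Q)\alpha+\tau\mathbf 1$ has Lipschitz constant

$$c_0=\max_i|1-\tau\lambda_i(Q)|<1.$$

Hence $F_s=P_s\circ G$ is $c_0$-Lipschitz on $\mathbb R^N$.

**Definition 3.1** (Selection Operator). For $\alpha\in\mathbb R^N$, let

$$T_s(\alpha)=\{a\in X_s:\ \|a-F_s(\alpha)\|\le\epsilon_{\rm tol}\}.$$

This set is compact and contains $F_s(\alpha)$. The operator of [4] is the restriction of $T_s$ to $X_s$. It has the same fixed points, since all values of $T_s$ lie in $X_s$.

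3.2. **Two foundational lemmas.** The first lemma produces a fixed point and bounds the distance to it in a single minimisation.

**Lemma 3.2** (Displacement Bound). *Let $X\subset\mathbb R^N$ be compact and let $T:X\to\mathrm{CL}(X)$ be a $c$-contraction. For every $\alpha\in X$ there is $\beta\in\mathrm{Fix}(T)$ with*

$$\|\alpha-\beta\|\le\frac{D(\alpha,T(\alpha))}{1-c}.$$

*Proof.* The function $\rho(\beta)=D(\beta,T(\beta))$ is $(1+c)$-Lipschitz. Let $\beta$ minimise it over the compact set

$$K=\{\gamma\in X:\ \rho(\gamma)+(1-c)\|\gamma-\alpha\|\le\rho(\alpha)\},$$

which contains $\alpha$. Choose $\gamma\in T(\beta)$ with $\|\gamma-\beta\|=\rho(\beta)$. Then $\rho(\gamma)\le H(T(\beta),T(\gamma))\le c\rho(\beta)$, and so

$$\rho(\gamma)+(1-c)\|\gamma-\alpha\|\le\rho(\beta)+(1-c)\|\beta-\alpha\|\le\rho(\alpha).$$

Thus $\gamma\in K$, and minimality gives $\rho(\beta)\le c\rho(\beta)$. Therefore $\rho(\beta)=0$, so $\beta$ is a fixed point. The bound holds because $\beta\in K$. □

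The second lemma is the only step in the three theorems that uses the particular shape of $X_s$.

**Lemma 3.3** (Sensitivity of the Projection). *Let $\|s-\tilde s\|_\infty\le\epsilon$ and put $\delta=\sqrt{N(N-1)}\,C\epsilon$. For $z\in\mathbb R^N$, let $v=P_{\tilde s}(z)-P_s(z)$. Then*

(i) $\|v\|\le\delta$;

(ii) $\|P_{\tilde s}(a+v)-a\|\le\delta$ *for every* $a\in X_s$.

*Proof.* Put $h=C\epsilon$ and multiply the $k$th coordinate by $y_k$ for each $k$. After this isometry, $X_s$ and $X_{\tilde s}$ consist of the zero-sum vectors in two boxes whose corresponding endpoints differ by at most $h$. We make two observations in these coordinates.

First, call a zero-sum vector $u$ *one-sided* if all $u_k\le h$ or all $u_k\ge-h$. For the appropriate sign, the numbers $h\mp u_k$ are non-negative and sum to $Nh$. Hence

$$\|u\|^2=\sum_k(h\mp u_k)^2-Nh^2\le(Nh)^2-Nh^2=\delta^2. \tag{3.1}$$

Second, for any $w,d\in\mathbb R^N$, let $p=P_s(w)$, $q=P_{\tilde s}(w+d)$, and $u=q-p$. Then

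$$u_j>h\ \text{ and }\ u_i<-h\quad\Longrightarrow\quad u_j-u_i\le d_j-d_i. \tag{3.2}$$

Indeed, $q_j-p_j>h$ forces $p_j$ to lie strictly below its upper endpoint and $q_j$ strictly above its lower endpoint. The reverse holds in coordinate $i$. With $e=e_j-e_i$, we therefore have $p+te\in X_s$ and $q-te\in X_{\tilde s}$ for small $t>0$. Now (2.1) gives $\langle w-p,e\rangle\le0\le\langle w+d-q,e\rangle$, which is (3.2).

(i) Taking $w=z$ and $d=0$ in (3.2) shows that $v$ is one-sided, so (3.1) applies.

(ii) Reversing the signs of all coordinates if necessary, assume that all $v_k\le h$. Take $w=a$ and $d=v$, so that $u=P_{\tilde s}(a+v)-a$. If $u$ is one-sided, (3.1) applies. Otherwise $M=\max_ku_k$ exceeds $h$, and $J=\{i:u_i<-h\}$ is non-empty. By (3.2), $M-u_i\le h-v_i$ for $i\in J$, and so

$$\sum_{i\in J}(M-u_i)\le\sum_{k=1}^N(h-v_k)=Nh.$$

In particular, $0<-h-u_i\le(N-1)h-M$ for $i\in J$. In the following sum, the terms with $k\notin J$ are non-positive, whence

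$$\|u\|^2-NhM=\sum_{k=1}^N(-h-u_k)(M-u_k)\le\big((N-1)h-M\big)Nh=\delta^2-NhM.\qquad\square$$

3.3. **Contraction and existence of fixed points.** The next statement contains [4, Theorem 3.6].

**Theorem 3.4** (Contraction and Existence). *For all $\alpha,\beta\in\mathbb R^N$,*

$$H(T_s(\alpha),T_s(\beta))\le c_0\|\alpha-\beta\|. \tag{3.3}$$

*In particular, on $X_s$ the operator $T_s$ is a Nadler contraction, satisfies the Kikkawa-Suzuki condition, and has a fixed point.*

*Proof.* Put $\ell=c_0\|\alpha-\beta\|$. Any $a\in T_s(\alpha)$ lies within $\epsilon_{\rm tol}+\ell$ of $F_s(\beta)$. Move from $a$ straight towards $F_s(\beta)$ through distance $\ell$, stopping if $F_s(\beta)$ is reached. Since $X_s$ is convex, the resulting point belongs to $T_s(\beta)$. Symmetry gives (3.3), and Lemma 3.2 supplies a fixed point. □

3.4. **Ulam-Hyers stability.** The same lemma gives Theorem 3.9 and Corollary 3.10 of [4].

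**Theorem 3.5** (Ulam-Hyers Stability). *Let $T_s$ be a $c$-contraction on $X_s$; one may always take $c=c_0$. Then the inclusion $\alpha\in T_s(\alpha)$ is generalized Ulam-Hyers stable, with the linear function $\Psi(\epsilon)=\epsilon/(1-c)$.*

*Proof.* Apply Lemma 3.2 at any $\hat\alpha\in X_s$ with $D(\hat\alpha,T_s(\hat\alpha))\le\epsilon$. □

**Remark 3.6** (Fixed Points and the Optimum). When $\epsilon_{\rm tol}>0$, a fixed point need not minimise $f$, so the "exact" solution in [4, Theorem 3.9] must be read as an exact fixed point. The minimiser $\alpha^\circ$ satisfies $F_s(\alpha^\circ)=\alpha^\circ$, by (2.1) and first-order optimality. Thus $\|\hat\alpha-\alpha^\circ\|\le\epsilon+\epsilon_{\rm tol}+c_0\|\hat\alpha-\alpha^\circ\|$, which gives $\|\hat\alpha-\alpha^\circ\|\le(\epsilon+\epsilon_{\rm tol})/(1-c_0)$.

3.5. **Stability under membership perturbation.** We come to the main result, the corrected form of [4, Theorem 3.11].

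**Theorem 3.7** (Parametric Stability). *If $s,\tilde s\in[\sigma,1]^N$ and $\|s-\tilde s\|_\infty\le\epsilon$, then*

$$H\big(\mathrm{Fix}(T_s),\mathrm{Fix}(T_{\tilde s})\big)\le\frac{\sqrt{N(N-1)}\,C}{1-c_0}\,\epsilon.$$

*Proof.* Let $\delta$ be as in Lemma 3.3. Given $\alpha\in\mathbb R^N$ and $a\in T_s(\alpha)$, put $v=F_{\tilde s}(\alpha)-F_s(\alpha)$ and $b=P_{\tilde s}(a+v)$. Lemma 3.3(ii), with $z=G(\alpha)$, gives $\|b-a\|\le\delta$. Also $b\in T_{\tilde s}(\alpha)$, because non-expansiveness yields

$$\|b-F_{\tilde s}(\alpha)\|\le\|a+v-F_{\tilde s}(\alpha)\|=\|a-F_s(\alpha)\|\le\epsilon_{\rm tol}.$$

By symmetry,

$$H(T_s(\alpha),T_{\tilde s}(\alpha))\le\delta\qquad\text{for all }\alpha\in\mathbb R^N. \tag{3.4}$$

Now let $\alpha\in\mathrm{Fix}(T_s)$, and choose $b\in T_{\tilde s}(\alpha)$ with $\|b-\alpha\|\le\delta$. By (3.3), $D(b,T_{\tilde s}(b))\le c_0\delta$. If $T_{\tilde s}$ is a $c$-contraction on $X_{\tilde s}$, Lemma 3.2 applied at $b$ gives

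$$D(\alpha,\mathrm{Fix}(T_{\tilde s}))\le\delta+\frac{c_0\delta}{1-c}=\frac{1+c_0-c}{1-c}\,\delta. \tag{3.5}$$

Take $c=c_0$, and then interchange $s$ and $\tilde s$. □

The contraction constant used in [4] is $c=c_0$. For that choice, Theorem 3.7 immediately implies (1.1) when $N\le37$. The wording of [4, Theorem 3.11] also permits other contraction constants, and a short supplement covers them.

**Corollary 3.8** (Arbitrary Contraction Constants). *In the setting of Theorem 3.7, let $T_s$ and $T_{\tilde s}$ be $c$-contractions on $X_s$ and $X_{\tilde s}$ respectively. Then*

$$H\big(\mathrm{Fix}(T_s),\mathrm{Fix}(T_{\tilde s})\big)\le\frac{\sqrt{N-1}}{6}\cdot\frac{(6+4c_0)\sqrt N\,C}{1-c}\,\epsilon.$$

*In particular, (1.1) holds whenever $N\le37$.*

*Proof.* Let $\alpha\in\mathrm{Fix}(T_s)$, let $s'$ be the coordinatewise minimum of $s$ and $\tilde s$, and put $\mu=P_{s'}(\alpha)\in X_s\cap X_{\tilde s}$. Lemma 3.3(i) gives $\|\mu-\alpha\|\le\delta$. By contraction on $X_s$ and (3.4), some $b\in T_{\tilde s}(\mu)$ satisfies $\|b-\alpha\|\le(1+c)\delta$. Then $D(b,T_{\tilde s}(b))\le c\|b-\mu\|\le c(2+c)\delta$, and Lemma 3.2 gives

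$$D(\alpha,\mathrm{Fix}(T_{\tilde s}))\le(1+c)\delta+\frac{c(2+c)\delta}{1-c}=\frac{1+2c}{1-c}\,\delta.$$

One third of this inequality plus two thirds of (3.5) bounds the same distance by $(1+\frac23c_0)\delta/(1-c)$. Symmetry finishes the proof. □

## 4. An Extremal Example

The equality constraint can force one dual variable to absorb the movement of all the others. This already happens for orthonormal data with balanced classes.

**Proposition 4.1** (Sharpness). *Let $N\ge2$ and $0<\epsilon\le1/(6N)$. There are an FSVM instance with $C=1$ and $c_0=0$, and memberships $s,\tilde s\in[\frac14,1]^N$ with $\|s-\tilde s\|_\infty=\epsilon$, such that for every tolerance $\epsilon_{\rm tol}\ge0$,*

$$H\big(\mathrm{Fix}(T_s),\mathrm{Fix}(T_{\tilde s})\big)\ge\sqrt{N(N-1)}\,\epsilon-\epsilon_{\rm tol}.$$

*Proof.* Take $x_i=e_i$, with $y_i=1$ for $i\le N/2$ and $y_i=-1$ otherwise. Let $C=\tau=1$. Then $Q=I$, $c_0=0$, and $G\equiv\mathbf 1$. Hence $\mathrm{Fix}(T_s)$ consists of the points of $X_s$ within $\epsilon_{\rm tol}$ of $P_s(\mathbf 1)$.

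For $t\in\{0,\epsilon\}$, define $s_1(t)=1$ and $s_i(t)=\frac13-y_it$ for $i\ge2$. These memberships lie in $[\frac14,1]$. Put $m=-\sum_{i\ge2}y_i\in\{1,2\}$, and define $p=p(t)$ by

$$p_1=\frac m3+(N-1)t,\qquad p_i=s_i(t)\quad(i\ge2).$$

Then $y^Tp=0$ and $\frac13\le p_1\le1$, so $p\in X_{s(t)}$. For any $a\in X_{s(t)}$, subtracting $(1-p_1)y^T(a-p)=0$ gives

$$\langle\mathbf 1-p,\ a-p\rangle=\sum_{i\ge2}\big(1-p_i-(1-p_1)y_i\big)\big(a_i-s_i(t)\big).$$

The first factor equals $p_1-p_i\ge0$ when $y_i=1$, and $2-p_1-p_i\ge0$ when $y_i=-1$. The second factor is non-positive. By (2.1), $p(t)=P_{s(t)}(\mathbf 1)$.

Set $s=s(0)$ and $\tilde s=s(\epsilon)$. Then

$$\|p(\epsilon)-p(0)\|^2=(N-1)^2\epsilon^2+(N-1)\epsilon^2=N(N-1)\epsilon^2.$$

The point $p(0)$ belongs to $\mathrm{Fix}(T_s)$, while all of $\mathrm{Fix}(T_{\tilde s})$ lies within $\epsilon_{\rm tol}$ of $p(\epsilon)$. The bound follows. □

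Letting $\epsilon_{\rm tol}\to0$ shows that no smaller function of $N$ can replace $\sqrt{N(N-1)}$ in Theorem 3.7.

For this example, (1.1) with $c=c_0=0$ predicts a distance of at most $6\sqrt N\,\epsilon$. This fails for every $N\ge38$ once the tolerance is small enough. For instance, take $N=100$, $\epsilon=10^{-3}$, and $\epsilon_{\rm tol}=10^{-3}$. The distance then exceeds $0.098$, against a predicted bound of $0.06$.

The error can be traced to the projection estimate (3.11) of [4], whose constant is $4\sqrt N$. The same example, with $z=\mathbf 1$, violates that estimate for $N\ge18$.

## 5. Conclusion

Contraction follows from moving along a segment. Existence and Ulam-Hyers stability follow from one minimisation, and stability under membership perturbation follows from an exchange between two coordinates. The inequality printed in [4, Theorem 3.11] holds for all instances of size $N$ exactly when $N\le37$, and Theorem 3.7 replaces it for every $N$.

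The proofs use nothing about $Q$ beyond symmetry and positive definiteness. They therefore apply unchanged to the regularised matrix $Q+\lambda I$ of [4, Remark 3.7], and to any kernel whose Gram matrix on the sample is positive definite. We make no claim that the dependence on $c_0$ in Theorem 3.7 is optimal.
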